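# Classic Maximum Entropy Is Inconsistent for Finitely Smoothing Operators and Logarithmically Slow for Analytic Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the standard Bayesian rules for choosing the regularization parameter in entropic least squares: the Gull–Skilling equation ("classic MaxEnt"), evidence maximization, and Bryan's average. The setting is a continuum model with Gaussian white noise of level $\sigma\downarrow0$, in which the true density $x^\dagger$ and the reference density $q$ are distinct and bounded away from $0$ and $\infty$. For finitely smoothing operators, all three rules are inconsistent in $L^1$. For $s$-fold integration and continuous $x^\dagger$, the solution $\hat x$ at the largest Gull–Skilling root obeys the exact relative-entropy law $sD(x^\dagger\|\hat x)+(s-1)D(\hat x\|x^\dagger)\to D(x^\dagger\|q)$. For the periodic Laplace kernel on a bounded frequency window, classic MaxEnt is consistent, but all three rules have $L^1$ error at least $(\log\sigma^{-1})^{-7}$, however smooth the spectrum. A balancing rule that uses an upper bound on the total mass is consistent in both settings and attains power rates under source conditions.

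## 1. Introduction

Entropic least squares is a standard tool for reconstructing a nonnegative function from smoothed, noisy measurements. Its uses include deconvolution, numerical differentiation, and the analytic continuation of quantum Monte Carlo data [12]. Barnfield, Burke, Friedlander, and Hoheisel [1] give a globally convergent Newton solver for the discretized problem and describe how the solution varies with the regularization parameter. Their experiments fix that parameter or sweep it. Since 1989, the standard automatic choice has been based on the Bayesian evidence [5, 11, 17]. We ask whether this choice recovers the truth as the data improve.

We work with the following model. Let $\Omega$ be the unit cube or torus of dimension $d$, let $\mathbb H$ be a separable Hilbert space, and let $a:\Omega\to\mathbb H$ be Hölder continuous. Put
$$Af=\int_\Omega a(\omega)f(\omega)\,d\omega,\qquad (A^*y)(\omega)=\langle a(\omega),y\rangle,$$
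and assume that $A$ is injective on $L^1$. The data are $b=Ax^\dagger+\sigma\xi$, where $\xi$ is Gaussian white noise on $\mathbb H$ and $\sigma$ is known. For $\lambda>0$, the reconstruction is
$$x_\lambda=\operatorname*{argmin}_{x\ge0}\Big\{\tfrac1{2\lambda}\|Ax-b\|^2+D(x\|q)\Big\},\qquad D(x\|q)=\int\Big(x\log\frac xq-x+q\Big).\tag{1.1}$$
This is the problem of [1] with $c=-\mathbf 1$ and integrals in place of sums. Throughout, $x^\dagger$ and $q$ are bounded away from $0$ and $\infty$, and $K:=D(x^\dagger\|q)>0$.

The process $\zeta(\omega)=\langle\xi,a(\omega)\rangle$ has a continuous version, and we set $\langle\xi,Af\rangle=\int\zeta f$. The misfit in (1.1) contains the infinite constant $\sigma^2\|\xi\|^2$. We remove it by replacing $\frac12\|Ax-b\|^2$ with $-G(x)$, where
$$G(x):=\sigma\langle\xi,A(x-x^\dagger)\rangle-\tfrac12\|A(x-x^\dagger)\|^2 .$$
The concave function $G$ measures how much better $x$ fits the data than the truth does.

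**Contributions.** The evidence rules are shown to select small parameters (Section 2). For finitely smoothing operators, the bounds of Section 3 then yield $L^1$ inconsistency (Theorem 4.1). For repeated integration of a continuous density, they lead to an exact error law (Theorem 4.3). In numerical differentiation, this law says that the limiting error $D(x^\dagger\|\hat x)$ equals the error $D(x^\dagger\|q)$ of ignoring the data. Section 5 treats analytic continuation, where the classic rule converges, but only logarithmically (Theorem 5.3). Section 6 shows that another choice of $\lambda$ removes both defects. All results are small-noise limits in the continuum model. They do not describe a fixed finite set of samples.

### 1.1. Classical parameter rules

Write
$$e_\lambda=A(x_\lambda-x^\dagger),\qquad K_\lambda=D(x_\lambda\|q),\qquad S_x=\int x\;a\otimes a,\qquad S_\lambda=S_{x_\lambda}.$$
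The next result is the continuum form of [1, Proposition 1.1 and Lemma 6.1].

**Proposition 1.1 (Optimality and sensitivity).** *Problem (1.1) has a unique solution, and*
$$\lambda\log(x_\lambda/q)=\sigma\zeta-A^*e_\lambda.\tag{1.2}$$
*With $\Psi_\lambda:=-G+\lambda D(\cdot\|q)$, every $x\ge0$ satisfies*
$$\Psi_\lambda(x)-\Psi_\lambda(x_\lambda)=\tfrac12\|A(x-x_\lambda)\|^2+\lambda D(x\|x_\lambda).\tag{1.3}$$
*The derivative of $e_\lambda$ under shifts of $\xi$ in $\mathbb H$ is $\sigma S_\lambda(\lambda+S_\lambda)^{-1}$.*

*Proof.* Let $e$ minimize the smooth, strongly convex function
$$\tfrac12\|e\|^2+\langle e,Ax^\dagger\rangle+\lambda\int q\exp\big((\sigma\zeta-A^*e)/\lambda\big)$$
on $\mathbb H$, and let $x_\lambda$ be the last integrand. Stationarity reads $e=A(x_\lambda-x^\dagger)$, which gives (1.2). Expanding $G$ and $D$ about $x_\lambda$ gives (1.3), because the linear terms cancel by (1.2). This proves optimality and uniqueness. The last claim follows by implicit differentiation of the stationarity equation. ∎

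Gull's *number of good measurements* and the *evidence* are
$$N_\lambda=\operatorname{tr}S_\lambda(\lambda+S_\lambda)^{-1},\qquad \mathcal Z(\lambda)=e^{-\Psi_\lambda(x_\lambda)/\sigma^2}\det(I+S_\lambda/\lambda)^{-1/2}.$$
Fix $B\ge2$ and $\nu\in\mathbb R$; the values $\nu=0,1$ give the flat and Jeffreys hyperpriors. An *evidence estimator* is any of the following.

- **Classic MaxEnt** [11, 17]: $x_\lambda$ at a root of
$$2\lambda K_\lambda=\sigma^2N_\lambda.\tag{1.4}$$
- **Maximal evidence:** $x_\lambda$ at a maximizer of $\lambda^{-\nu}\mathcal Z(\lambda)$ on $[\sigma^B,\sigma^{-B}]$.
- **Bryan's method** [5]: the average of $x_\lambda$ over that interval, with density proportional to $\lambda^{-\nu}\mathcal Z(\lambda)$.

The MaxEnt literature uses the parameter $\alpha=\lambda/\sigma^2$.

### 1.2. The source of the error

The following heuristic predicts the results. Let $\theta_k$ be the eigenvalues of $S_\lambda(\lambda+S_\lambda)^{-1}$. In a linearized model, noise contributes $(\sigma^2/\lambda)\sum\theta_k(1-\theta_k)$ to the symmetrized divergence
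$$J(x):=D(x\|x^\dagger)+D(x^\dagger\|x).$$
Under (1.4), this contribution equals $2K_\lambda\sum\theta_k(1-\theta_k)/\sum\theta_k$, in which $\sigma$ no longer appears. The ratio of the two sums tends to $1/p$ if the eigenvalues of $S_\lambda$ decay like $k^{-p}$. For the Laplace kernel it is $O(1/N_\lambda)$.

The linearization cannot be justified when the errors are of order one, and the proofs do not use it. They rest on concavity, Stein's identity, and a scaling law for the optimal value.

### 1.3. Related work

Borwein and Lewis [4] prove convergence of entropy estimates from exact moments. Eggermont [8] and Engl and Landl [9] treat deterministic noise with suitably chosen parameters. The weak compactness argument in Lemma 2.2 belongs to this literature, which does not cover the evidence rules.

Overfitting by those rules is known empirically. Gull [11] observed it in image reconstruction and introduced spatial correlations in response. It also motivates the $\chi^2$-kink heuristic in analytic continuation [3, 13]. We know of no earlier proof of either consistency or inconsistency. The objection to Bryan's search space in [16] is a separate matter, since we use exact minimizers.

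The closest rigorous results concern quadratic penalties. Marginal likelihood is known to undersmooth when the truth is smoother than the prior expects [19, 21]. Those analyses rely on linear, diagonalizable estimators. Our tools come from empirical process theory [20], stochastic homogenization [6], the second-order Stein formula [2], and the commuting differential operator of Slepian and Pollak [18]. The rule in Section 6 is an instance of Lepskii's principle [15].

## 2. The regularization path

This section bounds the parameters that the evidence rules can select.

**Notation.** "Whp" means with probability tending to one as $\sigma\downarrow0$. Constants $c,C>0$ are deterministic, independent of $\sigma$ and $\lambda$, and may change from line to line. Put $u^\dagger=\log(x^\dagger/q)$. We use the Fenchel and Pinsker inequalities
$$\|x\|_1\le D(x\|q)+2\|q\|_1,\qquad \|x-x'\|_1^2\le2\max\{\|x\|_1,\|x'\|_1\}\,D(x\|x').$$

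**Lemma 2.1 (Path identities).** *For all $\lambda,\mu>0$,*
$$\lambda\big(K_\lambda-K+D(x^\dagger\|x_\lambda)\big)=\sigma\langle\xi,e_\lambda\rangle-\|e_\lambda\|^2,\tag{2.1}$$
$$\|e_\lambda-e_\mu\|^2+\lambda D(x_\mu\|x_\lambda)+\mu D(x_\lambda\|x_\mu)=(\lambda-\mu)(K_\mu-K_\lambda).\tag{2.2}$$
*Both $K_\lambda$ and $G(x_\lambda)$ are nonincreasing in $\lambda$, and both $K_\lambda$ and $N_\lambda$ are continuous.*

*Proof.* Taking $x=x^\dagger$ in (1.3) gives (2.1). Taking $x=x_\mu$ and adding the same identity with $\lambda$ and $\mu$ exchanged gives (2.2). Hence $K_\mu\ge K_\lambda$ for $\mu<\lambda$. Optimality of $x_\mu$ then yields $G(x_\mu)-G(x_\lambda)\ge\mu(K_\mu-K_\lambda)\ge0$. By (2.2), $e_\lambda$ is continuous in $\lambda$. By (1.2), so is $\log x_\lambda$ in $L^\infty$. ∎

**Lemma 2.2 (Weak convergence).** *Fix $C_0>0$ and $h\in L^\infty$. Then $\int h(x-x^\dagger)\to0$ as $\|A(x-x^\dagger)\|\to0$, uniformly over $D(x\|q)\le C_0$. In the same sense,*
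$$D(x\|q)-K-D(x\|x^\dagger)=\int u^\dagger(x-x^\dagger)\to0.\tag{2.3}$$

*Proof.* Entropy sublevel sets are uniformly integrable, hence weakly sequentially compact in $L^1$. If $Ax\to Ax^\dagger$ along a sequence in such a set, injectivity makes $x^\dagger$ its only weak cluster point. The equality in (2.3) is a direct expansion. ∎

**Proposition 2.3 (Evidence rules select small parameters).** *Let $\lambda_\sigma\to0$ with $\lambda_\sigma/(\sigma^2\log\sigma^{-1})\to\infty$. Suppose that whp, for all $\lambda\ge\lambda_\sigma$,*
$$\|x_\lambda\|_1\le C,\qquad G(x_\lambda)\le C\lambda_\sigma,\qquad \sigma^2\log\det(I+S_\lambda/\lambda)\le C\lambda_\sigma.\tag{2.4}$$
*Then there is a constant $T\ge2$ such that the following hold whp.*

(i) *$2\lambda K_\lambda>\sigma^2N_\lambda$ for all $\lambda\ge T\lambda_\sigma$.*

(ii) *Every evidence estimator $\hat x$ satisfies $\|\hat x-x^\dagger\|_1\ge\frac12\|\bar x-x^\dagger\|_1-C\sigma$ for some average $\bar x$ of $\{x_\lambda:\lambda\le T\lambda_\sigma\}$.*

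*Proof.* We first show that whp
$$K_\lambda\ge c_0\min\{1,\lambda^{-2}\}\quad\text{for all }\lambda>0.\tag{2.5}$$
The continuous function $h=A^*A(x^\dagger-q)$ is nonzero, and (1.2) reads
$$\lambda\log(x_\lambda/q)=h+\sigma\zeta-A^*A(x_\lambda-q).$$
We may assume that $K_\lambda$ is below a small constant. By Pinsker's inequality, the last two terms then sum to at most $\|h\|_\infty/4$ in absolute value, whp. Thus $|\log(x_\lambda/q)|\ge c/\lambda$ on the set $\{|h|>\|h\|_\infty/2\}$. Since $ue^u-e^u+1\ge c\min\{1,u^2\}$, we obtain (2.5).

Part (i). We have $N_\lambda\le\log\det(I+S_\lambda/\lambda)$. For $T\lambda_\sigma\le\lambda\le1$ and $T$ large, it follows that
$$2\lambda K_\lambda\ge2c_0T\lambda_\sigma>C\lambda_\sigma\ge\sigma^2N_\lambda.$$
For $\lambda\ge1$, compare $2\lambda K_\lambda\ge2c_0/\lambda$ with $\sigma^2N_\lambda\le\sigma^2\operatorname{tr}S_\lambda/\lambda\le C\sigma^2/\lambda$.

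Part (ii). The optimal value $\Psi_\lambda(x_\lambda)$ is nondecreasing in $\lambda$ and is at most $\Psi_\lambda(x^\dagger)=\lambda K$. For $\lambda\ge T\lambda_\sigma$ and $\mu\in[\lambda_\sigma,2\lambda_\sigma]$, (2.4) and (2.5) therefore give
$$-\sigma^2\log\mathcal Z(\lambda)\ge(c_0T-C)\lambda_\sigma,\qquad -\sigma^2\log\mathcal Z(\mu)\le(2K+C)\lambda_\sigma .$$
For $T$ large, $\mathcal Z(\lambda)/\mathcal Z(\mu)\le e^{-\lambda_\sigma/\sigma^2}$, which decays faster than every power of $\sigma$. So all maximizers lie below $T\lambda_\sigma$, and Bryan's weight above $T\lambda_\sigma$ is at most $\sigma$. The solutions carrying that weight have bounded mass. Together with Part (i), this proves the claim. ∎

## 3. Bounds for finitely smoothing operators

Let $B_1$ and $B_\infty$ be the unit balls of $L^1$ and $L^\infty$. Let $\mathcal N(\cdot,\varepsilon)$ denote covering numbers in $\mathbb H$. We call $A$ *finitely smoothing with index* $p>1$ if, for all small $\varepsilon$,
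$$c\,\varepsilon^{-2/p}\le\log\mathcal N(AB_\infty,\varepsilon)\le\log\mathcal N(AB_1,\varepsilon)\le C\varepsilon^{-2/p}.\tag{3.1}$$

For $s>d/2$, the unit balls of the Besov spaces $B^s_{1,\infty}$ and $B^s_{\infty,1}$ both have metric entropy of order $\varepsilon^{-d/s}$ in $L^2$ [7, §3.3]. Consequently, (3.1) holds with $p=2s/d$ for the convolution $(I-\Delta)^{-s/2}$ on the torus. It also holds with $p=2s$ for $s$-fold integration, $s=1,2,\dots$:
$$(Af)(t)=\int_0^t\frac{(t-\omega)^{s-1}}{(s-1)!}f(\omega)\,d\omega,\qquad \Omega=[0,1],\quad\mathbb H=L^2(0,1).\tag{3.2}$$

**Standing setup.** In Sections 3 and 4, assume (3.1) and $\sigma\le1$, and set $\lambda_\sigma=\sigma^{2p/(p+1)}$. Then
$$\sigma^2\lambda_\sigma^{-1/p}=\sigma\lambda_\sigma^{(1-1/p)/2}=\lambda_\sigma.$$
We use the Dudley, Sudakov, and Gaussian concentration inequalities [10, Ch. 2].

**Lemma 3.1 (Noise and spectral bounds).** *There is a random variable $\Xi\ge0$, not depending on $\sigma$ and with all moments finite, for which the following hold.*

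(i) *For every $f\in L^1$,*
$$|\langle\xi,Af\rangle|\le C\|f\|_1^{1/p}\|Af\|^{1-1/p}+\Xi\|Af\|,\tag{3.3}$$
$$\sigma\langle\xi,Af\rangle\le\tfrac14\|Af\|^2+C\lambda_\sigma\|f\|_1^{2/(p+1)}+2\sigma^2\Xi^2.\tag{3.4}$$

(ii) *Whp there is an $f\in B_\infty$ with $\|Af\|^2\le\lambda_\sigma$ and $\sigma\langle\xi,Af\rangle\ge c\lambda_\sigma$.*

(iii) *For all $x\ge0$ and $\lambda>0$, $\ \log\det(I+S_x/\lambda)\le C(\|x\|_1/\lambda)^{1/p}$.*

(iv) *For each $t>0$ and all $\lambda\ge t\lambda_\sigma$, each of $K_\lambda$, $\|x_\lambda\|_1$, $\|e_\lambda\|^2/\lambda$, and $G(x_\lambda)/\lambda_\sigma$ is at most $C_t(1+\sigma^2\Xi^2/\lambda_\sigma)$. This remains true when $q=x^\dagger$.*

*In particular, (2.4) holds.*

*Proof.* Part (i). Let $w(r)=\sup\{\langle\xi,Af\rangle:f\in B_1,\ \|Af\|\le r\}$. Dudley's bound gives
$$\mathbb Ew(r)\le C\int_0^r\varepsilon^{-1/p}\,d\varepsilon\le Cr^{1-1/p}.$$
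By concentration, $w(r)$ exceeds $(C+1)r^{1-1/p}+zr$ with probability at most $\exp(-(r^{-2/p}+z^2)/2)$. Sum these probabilities over $r=2^{-j}\max\|a\|$, $j\ge0$. Homogeneity then gives (3.3), with $\Xi$ having a Gaussian tail. Young's inequality gives (3.4).

Part (ii). Put $r=\lambda_\sigma^{1/2}$. The set $AB_\infty$ contains $\exp(c(\eta r)^{-2/p})$ points that are $\eta r$-separated, and it is covered by $\exp(Cr^{-2/p})$ balls of radius $r$. For a small constant $\eta$, one ball contains at least $\exp(r^{-2/p})$ of these points, say $Af_1,Af_2,\dots$. The functions $(f_i-f_1)/2$ lie in $B_\infty$, and their images have norm at most $r$. By Sudakov's inequality, $\max_i\langle\xi,A(f_i-f_1)/2\rangle$ has mean at least $cr^{1-1/p}$. Its standard deviation is at most $r$, which is of smaller order.

Part (iii). The operator $M:g\mapsto A(\sqrt x\,g)$ satisfies $MM^*=S_x$ and maps the unit ball of $L^2$ into $\|x\|_1^{1/2}AB_1$. If $\mu_k$ is the $k$th eigenvalue of $S_x$, the image contains a $k$-dimensional ball of radius $\mu_k^{1/2}$. Covering that ball at half its radius takes at least $2^k$ balls. Hence (3.1) gives $\mu_k\le C\|x\|_1k^{-p}$. Now sum $\log(1+\mu_k/\lambda)$ over $k$.

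Part (iv). By (2.1) and (3.4),
$$\lambda K_\lambda+\tfrac34\|e_\lambda\|^2\le\lambda K+C\lambda_\sigma(K_\lambda+C)^{2/(p+1)}+2\sigma^2\Xi^2.$$
Since $2/(p+1)<1$, this bounds the first three quantities. Inequality (3.4) bounds the fourth. Finally, $\sigma^2\Xi^2\le\lambda_\sigma$ whp, so Parts (iii) and (iv) imply (2.4). ∎

## 4. Inconsistency

The first theorem shows that every evidence estimator fits the noise better than any function close to $x^\dagger$ can.

**Theorem 4.1 (Inconsistency of the evidence rules).** *Let $A$ be finitely smoothing. There is a $\delta>0$ such that, whp, every evidence estimator satisfies $\|\hat x-x^\dagger\|_1\ge\delta$.*

*Proof.* Take $T$ from Proposition 2.3 and put $\Lambda=T\lambda_\sigma$. Let $x=x^\dagger+\eta f$, where $f$ comes from Lemma 3.1(ii) and $\eta>0$ is a small constant. Then $G(x)\ge(c\eta-\eta^2/2)\lambda_\sigma$. By (2.3), $D(x\|q)-K\le C\eta^2+o(1)$. For $\eta$ small enough, optimality of $x_\Lambda$ gives, whp,
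$$G(x_\Lambda)-\Lambda(K_\Lambda-K)\ge2c_1\lambda_\sigma\tag{4.1}$$
with a constant $c_1>0$.

Lemma 3.1(iv) and (2.3) give $K_\Lambda-K\ge-o(1)$ whp, so $G(x_\Lambda)\ge c_1\lambda_\sigma$. By Lemma 2.1, the same bound holds for every $x_\lambda$ with $\lambda\le\Lambda$. By concavity, it holds for every average $\bar x$ of these solutions. Inequality (3.4) now yields
$$c_1\lambda_\sigma\le G(\bar x)\le C\lambda_\sigma\|\bar x-x^\dagger\|_1^{2/(p+1)}+2\sigma^2\Xi^2.$$
Thus $\|\bar x-x^\dagger\|_1\ge c$ whp, uniformly over the averages. Apply Proposition 2.3(ii). ∎

To identify the error exactly, we study the normalized optimal value
$$\Phi_\sigma(t):=\lambda_\sigma^{-1}\max_{x\ge0}\big\{G(x)-t\lambda_\sigma\big(D(x\|q)-K\big)\big\}.$$

**Lemma 4.2 (Limit of the optimal value).** *Let $A$ be given by (3.2) and let $x^\dagger$ be continuous. For each $t>0$, $\Phi_\sigma(t)$ converges in probability to a deterministic number $\Phi(t)$.*

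*Proof.* By Lemma 3.1(iv) and (2.3), replacing $q$ with $x^\dagger$ changes $\Phi_\sigma(t)$ by $o_P(1)$. We make this replacement.

Define $H(m,f)=(m+f)\log(1+f/m)-f$ for $f\ge-m$, and $H=\infty$ otherwise. Then $D(x^\dagger+f\|x^\dagger)=\int H(x^\dagger,f)$. The function $H$ is nonnegative, jointly convex, nonincreasing in $m$, and zero at $f=0$.

Put $\ell=\sigma^{2/(2s+1)}$, so that $\lambda_\sigma=\ell^{2s}$, and write $(Af)(\omega)=\ell^sg(\omega/\ell)$. In the variable $z=\omega/\ell$, the normalized objective is
$$\ell\Big[\int_0^{1/\ell}g\,dW-\int_0^{1/\ell}\Big(\tfrac12g^2+tH\big(x^\dagger(\ell z),g^{(s)}\big)\Big)dz\Big].\tag{4.2}$$
Here $W$ is a standard Brownian motion, and the first integral is defined by parts.

*Step (a): Constant densities.* Let $F_m(I)$ be the supremum of the bracket in (4.2), with $x^\dagger$ replaced by $m$, over $g\in W^{s,1}(\mathbb R)$ supported in the interval $I$. This process is nonnegative, stationary, and superadditive in $I$, and it is concave in $m$. Lemma 3.1(iv), with $q=x^\dagger\equiv m$, gives $\mathbb EF_m([0,L])\le CL$ for $L\ge1$. Kingman's theorem [14] and the ergodicity of Brownian increments show that $F_m([0,L])/L$ converges to a finite constant $\phi(m)$. The function $\phi$ is concave, hence continuous.

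*Step (b): Lower bound.* Partition $[0,1]$ into finitely many intervals $I_i$. Let $m_i^-$ and $m_i^+$ be the minimum and maximum of $x^\dagger$ on $I_i$. Adding competitors supported in the separate intervals gives
$$\Phi_\sigma(t)\ge\ell\sum_iF_{m_i^-}(I_i/\ell)=\sum_i|I_i|\,\phi(m_i^-)+o_P(1).$$

*Step (c): Upper bound.* Let $x^\dagger+f$ be the maximizer and put $e=Af$. Whp its entropy is bounded and $\|e\|^2\le C\ell^{2s}$. Equivalently, $\|g\|_2\le C\ell^{-1/2}$.

We have $g^{(s)}\ge-\max x^\dagger$. Testing against a nonnegative bump function and integrating by parts gives
$$\|g^{(s)}\|_{L^1(z-1,z+1)}\le C(1+\|g\|_2)\qquad(2\le z\le\ell^{-1}-2).$$
Sobolev's inequality on these intervals then yields $|e^{(j)}|\le C\ell^{s-j-1/2}$ on $[2\ell,1-2\ell]$ for all $j<s$.

Choose a smooth $\chi:[0,1]\to[0,1]$ with $|\chi^{(j)}|\le C\ell^{-j/4}$. Let it vanish within distance $\ell^{1/4}$ of all endpoints of the $I_i$ and equal $1$ beyond distance $2\ell^{1/4}$. For fixed $\eta\in(0,1)$, put $\tilde e=(1-\eta)\chi e$. By Leibniz's rule, $\tilde e=A\tilde f$ with
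$$\tilde f=(1-\eta)\chi f+\varrho,\qquad\|\varrho\|_\infty\le C\ell^{1/4}.$$
Convexity gives
$$H(x^\dagger,\tilde f)\le H(x^\dagger,f)+\eta H(x^\dagger,\varrho/\eta)\le H(x^\dagger,f)+o(1).$$
Both $\|\tilde e\|$ and $\|e-\tilde e\|$ are at most $\|e\|$. Uniform integrability gives $\|f-\tilde f\|_1\le C\eta+o(1)$. By (3.3), passing from $f$ to $\tilde f$ therefore lowers (4.2) by at most $C\eta^{1/p}+o_P(1)$.

The function $\tilde e$ is a sum of pieces supported in the $I_i$, so
$$\Phi_\sigma(t)\le\sum_i|I_i|\,\phi(m_i^+)+C\eta^{1/p}+o_P(1).$$
Let $\eta\downarrow0$ and refine the partition. The two bounds give $\Phi(t)=\int_0^1\phi(x^\dagger(\omega))\,d\omega$. ∎

**Theorem 4.3 (Exact error law).** *Let $A$ be $s$-fold integration (3.2) and let $x^\dagger$ be continuous. Whp, equation (1.4) has a largest root. The corresponding solution $\hat x$ satisfies*
$$s\,D(x^\dagger\|\hat x)+(s-1)\,D(\hat x\|x^\dagger)\ \longrightarrow\ D(x^\dagger\|q)\quad\text{in probability}.$$
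*In particular, $D(x^\dagger\|\hat x)\to D(x^\dagger\|q)$ when $s=1$.*

*Proof.* For $\lambda=t\lambda_\sigma$, define
$$P_\sigma(t)=\frac{\sigma\langle\xi,e_\lambda\rangle}{\lambda_\sigma},\qquad Q_\sigma(t)=\frac{\|e_\lambda\|^2}{\lambda_\sigma},\qquad R_\sigma(t)=\frac{\sigma^2N_\lambda}{\lambda_\sigma}.$$
The proof has four steps. We show that these functions are equicontinuous, relate $Q_\sigma$ to $P_\sigma$, relate $R_\sigma$ to $P_\sigma$, and locate the root.

*Step (a): Equicontinuity.* Work on the event $\sigma^2\Xi^2\le\lambda_\sigma$, with $t,t'$ in a compact subset of $(0,\infty)$. Put $\lambda'=t'\lambda_\sigma$. By (2.2), Lemma 3.1(iv), and Pinsker's inequality,
$$\|e_\lambda-e_{\lambda'}\|^2/\lambda_\sigma+\|x_\lambda-x_{\lambda'}\|_1^2\le C|t-t'|.$$
With (3.3), this shows that $P_\sigma$ and $Q_\sigma$ are bounded and have a deterministic modulus of continuity independent of $\sigma$.

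The map $S\mapsto\operatorname{tr}S(\lambda+S)^{-1}$ is monotone on positive operators. It is also subadditive, because $(\lambda+S+S')^{-1}\preceq(\lambda+S)^{-1}$. Since $S_x\preceq S_{x'}+S_{|x-x'|}$, Lemma 3.1(iii) shows that replacing $x$ by $x'$ changes the trace by at most $C(\|x-x'\|_1/\lambda)^{1/p}$. At fixed $S$, its derivative in $\log\lambda$ is bounded in absolute value by the trace itself. Hence $R_\sigma$ is equicontinuous too.

The convex function $\Phi_\sigma$ satisfies
$$\Phi_\sigma'=K-K_\lambda,\qquad \Phi_\sigma-t\Phi_\sigma'=P_\sigma-\tfrac12Q_\sigma.\tag{4.3}$$
So $\Phi_\sigma'$ is bounded and equicontinuous. By Lemma 4.2, $\Phi$ is continuously differentiable and $\Phi_\sigma'(t)\to\Phi'(t)$ in probability.

*Step (b): Scaling.* Put $\gamma=2p/(p+1)$. In the definition of $\Phi_\sigma(t)$, multiply only the noise term by $z>0$. The resulting value is $z^\gamma\Phi_{z\sigma}(tz^{-\gamma})$. It is convex in $z$ and has the subgradient $P_\sigma(t)$ at $z=1$. It converges in probability to the differentiable function $z^\gamma\Phi(tz^{-\gamma})$. Comparing difference quotients gives
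$$P_\sigma(t)\to\gamma\big(\Phi(t)-t\Phi'(t)\big).\tag{4.4}$$
Together with (4.3), this yields $Q_\sigma=(1-1/p)P_\sigma+o_P(1)$.

*Step (c): Stein's identity.* For a standard Gaussian vector $X$ and a Lipschitz vector field $h$, the second-order Stein formula [2] states that
$$\mathbb E\big(\langle X,h(X)\rangle-\operatorname{div}h(X)\big)^2=\mathbb E\|h(X)\|^2+\mathbb E\operatorname{tr}\big((\nabla h(X))^2\big).$$
Fix an orthonormal basis of $\mathbb H$. Apply the formula to the first $m$ coordinates of $\xi$ and $e_\lambda$, conditionally on the rest of the noise. Proposition 1.1 supplies the Jacobian.

Now let $m\to\infty$. The partial sums of $\zeta$ converge in $L^2(\Omega)$ almost surely, $x_\lambda-x^\dagger$ is bounded, and $S_\lambda$ has finite trace. Fatou's lemma and Lemma 3.1 give
$$\mathbb E\big(\langle\xi,e_\lambda\rangle-\sigma N_\lambda\big)^2\le\mathbb E\|e_\lambda\|^2+\sigma^2\mathbb EN_\lambda\le C_t\lambda_\sigma.$$
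Thus $P_\sigma-R_\sigma=O_P(\sigma\lambda_\sigma^{-1/2})=o_P(1)$. Combining this with (2.1) and Step (b), we obtain
$$K_\lambda-K+D(x^\dagger\|x_\lambda)=\frac{P_\sigma-Q_\sigma}{t}=\frac{\sigma^2N_\lambda}{p\lambda}+o_P(1).\tag{4.5}$$
By Step (a), the error is uniform for $t$ in compact sets.

*Step (d): The root.* The function $\Phi$ is convex, and it is nonincreasing by (2.3) and (4.3). By (4.1), $\Phi(t)\ge2c_1$ for $t\le T$.

For each fixed $t$, Lemma 2.2 gives $\|x_\lambda\|_1\to\|x^\dagger\|_1$. Hence (3.4) and (2.3) bound $\Phi(t)$ by a constant independent of $t$. It follows that
$$t|\Phi'(t)|\le2\big(\Phi(t/2)-\Phi(t)\big)\to0\qquad(t\downarrow0).$$
So there is a small $t_0>0$ with
$$2t_0\big(K-\Phi'(t_0)\big)<\gamma\big(\Phi(t_0)-t_0\Phi'(t_0)\big).$$
By (4.3), (4.4), and Step (c), this means that $2\lambda K_\lambda<\sigma^2N_\lambda$ whp at $\lambda=t_0\lambda_\sigma$. Continuity and Proposition 2.3(i) place a largest root in $[t_0\lambda_\sigma,T\lambda_\sigma]$.

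At that root, the right side of (4.5) is $K_\lambda/s+o_P(1)$, since $p=2s$. Substituting $K_\lambda=K+D(\hat x\|x^\dagger)+o_P(1)$ from (2.3) completes the proof. ∎

By Lemma 2.2, the solution in Theorem 4.3 still converges weakly. In the terminology of [1], its scale is recovered, while its shape keeps oscillations of fixed size on ever shorter lengths.

## 5. Analytic continuation

We now take the periodic Laplace kernel of [1, §7], with the frequency window normalized to $\Omega=[0,1]$:
$$a(\omega)(t)=e^{-t\omega}+e^{-(\beta-t)\omega},\qquad\mathbb H=L^2(0,\beta).\tag{5.1}$$
The operator $A$ is injective even on finite signed measures. Indeed, $A\mu=0$ forces all even moments of $e^{-\beta\omega/2}\mu$ to vanish. The analysis rests on the wide gaps in its spectrum.

**Lemma 5.1 (Spectral structure).** *There are an orthonormal basis $(y_k)_{k\ge1}$ of the closed range of $A$, numbers $s_k>0$, and functions $v_k,\tilde v_k$ such that*
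$$A^*y_k=s_kv_k,\qquad A\tilde v_k=s_ky_k,\qquad ck^2\le s_k/s_{k+1}\le Ck^2.$$
*Both $v_k$ and $\tilde v_k$ have $L^2$ norm at most $C$ and $L^\infty$ norm at most $C\sqrt k$.*

*Proof.* Put $\kappa=\beta/2$ and map the time interval affinely onto $[-1,1]$. Define
$$(\mathcal Bg)(t)=\int_{-1}^1e^{\kappa t\omega}g(\omega)\,d\omega.$$
Then $Af$ is $\mathcal B$ applied to the even extension of $e^{-\kappa\omega}f$.

Let $\mathcal L=-\partial_\omega(1-\omega^2)\partial_\omega-\kappa^2\omega^2$. The function $\mathcal Le^{\kappa t\omega}$ is symmetric in $t$ and $\omega$, so $\mathcal L$ commutes with $\mathcal B$. This Sturm–Liouville operator has simple eigenvalues $\chi_j$ with $|\chi_j-j(j+1)|\le\kappa^2$. Its orthonormal eigenfunctions $\psi_j$, the oblate spheroidal functions, have the parity of $j$. Since $\mathcal B$ is injective, $\mathcal B\psi_j=\mu_j\psi_j$ with $\mu_j\ne0$. In particular, $\psi_j$ is entire.

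Expand $\psi_j=\sum_ic_{ji}\pi_i$ in orthonormal Legendre polynomials. Then
$$\big(i(i+1)-\chi_j\big)c_{ji}=\kappa^2\langle\omega^2\psi_j,\pi_i\rangle.$$
For large $j$ and $i\ne j$, the factor on the left has modulus at least $\frac12|i-j|(i+j+1)$. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_{i\ne j}(i+\tfrac12)^{1/2}|c_{ji}|\le Cj^{-1/2},$$
and we choose signs so that $c_{jj}\to1$.

Recall that $\|\pi_i\|_\infty=(i+\frac12)^{1/2}$. Also, $\langle\pi_i',\pi_l\rangle=2(i+\frac12)^{1/2}(l+\frac12)^{1/2}$ when $i-l$ is positive and odd, and this product is zero otherwise. Consequently,
$$\|\psi_j\|_\infty\le C\sqrt{j+1},\qquad\langle\omega\psi_{j+1},\psi_j\rangle\to\tfrac12,\qquad\langle\psi_{j+1}',\psi_j\rangle\sim2j.$$
Differentiate $\mathcal B\psi_{j+1}=\mu_{j+1}\psi_{j+1}$ and pair with $\psi_j$ to get
$$\kappa\mu_j\langle\omega\psi_{j+1},\psi_j\rangle=\mu_{j+1}\langle\psi_{j+1}',\psi_j\rangle.$$
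Hence $\mu_{j+1}/\mu_j\sim\kappa/(4j)$. Take $s_k=|\mu_{2k-2}|$, and let $y_k$, $v_k$, $\tilde v_k$ be the appropriate multiples of $\psi_{2k-2}$, $e^{-\kappa\omega}\psi_{2k-2}$, $e^{\kappa\omega}\psi_{2k-2}$. ∎

**Standing setup.** Let $n$ be the last index with $s_n\ge\sigma$. Since $\log s_k^{-1}=2k\log k+O(k)$,
$$n\sim\frac{\log\sigma^{-1}}{2\log\log\sigma^{-1}}.$$
In this section, put
$$\lambda_\sigma=\sigma^2n^3,\qquad\xi_k=\langle\xi,y_k\rangle,\qquad Y=\sum_k2^{-|k-n|}(1+\xi_k^2).$$
Note that $\mathbb EY\le6$.

**Lemma 5.2 (Fitted modes and the entropy excess).** *Condition (2.4) holds. For each fixed $T$, whp and for all $\lambda\le T\lambda_\sigma$, we have $\|x_\lambda\|_1\le C$, $\|e_\lambda\|^2\le C\lambda_\sigma$, and*
$$|\sigma\xi_k-\langle y_k,e_\lambda\rangle|\le C\sigma n^{-1/2}2^{-|k-n|}\qquad(k\le n-2),\tag{5.2}$$
$$K_\lambda-K+D(x^\dagger\|x_\lambda)\le CY\sigma^2/\lambda.\tag{5.3}$$
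*If also $\lambda\ge\sigma^2$, then $N_\lambda\le n+2$.*

*Proof.* Write $e_k=\langle y_k,e_\lambda\rangle$ and $r_k=\sigma\xi_k-e_k$. The kernel is bounded below by a positive constant, so $\|x_\lambda\|_1\le C(1+\|e_\lambda\|)$. Therefore $|e_k|\le Cs_k\sqrt k\,(1+\|e_\lambda\|)$. Since $s_{n+2}\le C\sigma n^{-2}$,
$$\sigma\sum_{k\ge n+2}|\xi_ke_k|\le C\sigma^2n^{-3/2}Y(1+\|e_\lambda\|).\tag{5.4}$$
Whp, $Y\le n$ and $\sum_{k\le n+1}\xi_k^2\le2n$. On this event, $\sigma\langle\xi,e_\lambda\rangle\le\frac14\|e_\lambda\|^2+C\sigma^2n$ for every $\lambda$. Thus $G(x_\lambda)\le C\sigma^2n$, and (2.1) gives
$$\lambda K_\lambda+\lambda D(x^\dagger\|x_\lambda)+\tfrac34\|e_\lambda\|^2\le\lambda K+C\sigma^2n.\tag{5.5}$$
This proves the bound on $e_\lambda$. It also bounds the mass for every $\lambda$, through $e_\lambda$ when $\lambda\le\lambda_\sigma$ and through $K_\lambda$ otherwise.

The eigenvalues of $S_\lambda$ beyond the first $n+1$ sum to at most
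$$\sum_{k\ge n+2}s_k^2\int x_\lambda v_k^2\le C\sigma^2n^{-3}.$$
For $\lambda\ge\sigma^2$, it follows that $N_\lambda\le n+2$ and $\log\det(I+S_\lambda/\lambda)\le Cn\log\sigma^{-1}\le n^3$. This proves (2.4).

Testing (1.2) against $\tilde v_k$ gives
$$s_kr_k=\lambda\int\tilde v_k\log(x_\lambda/q).\tag{5.6}$$
The inequality $|u|\le1+(e^u-1-u)$ shows that $\|\log(x_\lambda/q)\|_1\le C(1+D(x^\dagger\|x_\lambda))$. For $\lambda\le T\lambda_\sigma$, (5.5) therefore yields $|r_k|\le C\sigma^2n^3\sqrt k/s_k$. Since $s_{n-2}\ge c\sigma n^4$, this is (5.2).

Finally, the right side of (2.1) equals $\sum_kr_ke_k$. We use $r_ke_k\le\sigma|\xi_kr_k|$ for $k\le n-2$ and $r_ke_k\le\sigma|\xi_ke_k|$ for $k\ge n+2$. For the three remaining indices, $r_ke_k\le\sigma^2\xi_k^2/4$. By (5.2) and (5.4), the sum is at most $C\sigma^2Y$, which is (5.3). ∎

**Theorem 5.3 (Logarithmic convergence).** *Let $A$ have the kernel (5.1).*

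(i) *Whp, every evidence estimator satisfies $\|\hat x-x^\dagger\|_1\ge(\log\sigma^{-1})^{-7}$.*

(ii) *Whp, (1.4) has a root. Uniformly over the roots $\hat\lambda$, in probability,*
$$J(x_{\hat\lambda})\to0\qquad\text{and}\qquad\frac{\hat\lambda}{\sigma^2n}\to\frac1{2K}.$$

(iii) *Suppose that $u^\dagger=A^*w$ for some $w\in\mathbb H$. Then $J(x_{\hat\lambda})=O_P(1/n)$. This order is attained: along the sequence $\sigma=s_k/\sqrt k$, the quantity $nD(x^\dagger\|x_{\hat\lambda})$ is bounded away from zero in probability.*

*Proof.* Take $T$ from Proposition 2.3.

Part (i). Let $k=n-2$. Whp, $|\xi_k|\ge n^{-1/4}$. Inequality (5.2) passes to every average $\bar x$ of $\{x_\lambda:\lambda\le T\lambda_\sigma\}$. Since $s_{n-2}\le C\sigma n^6$,
$$\tfrac12\sigma n^{-1/4}\le|\langle y_k,A(\bar x-x^\dagger)\rangle|\le C\sigma n^{13/2}\|\bar x-x^\dagger\|_1.$$
Hence $\|\bar x-x^\dagger\|_1\ge cn^{-27/4}$, and Proposition 2.3(ii) gives the claim.

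Part (ii). By Lemma 5.2 and injectivity on measures, $x_\lambda\to x^\dagger$ weakly as measures, uniformly over $\lambda\le T\lambda_\sigma$. For fixed $j$, the matrix $(\langle y_k,S_\lambda y_l\rangle)_{k,l\le j}$ therefore converges to a positive definite matrix. It follows that
$$\inf_{\lambda\le T\lambda_\sigma}N_\lambda\to\infty\quad\text{in probability}.$$
On the other hand, (5.3) gives $2\lambda K_\lambda/\sigma^2\le2K\lambda/\sigma^2+CY$. At $\lambda=\sigma^2$, the right side is whp smaller than $N_\lambda$. So a root exists by continuity and Proposition 2.3(i). The same inequality shows that all roots satisfy $\hat\lambda/\sigma^2\to\infty$. Now (5.3) and (2.3) give $J(x_{\hat\lambda})\to0$ and $K_{\hat\lambda}\to K$.

It remains to prove $N_{\hat\lambda}/n\to1$. The upper bound is in Lemma 5.2. For the lower bound, note that whp $x_{\hat\lambda}\ge c$ on a set $E$ of measure at least $\frac12$.

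Let $P=\sum_{j\le2k}P_j\omega^j$ be an even polynomial with $\max_j|P_j|=1$. The Remez inequality, together with the exponential bound of coefficients by the supremum norm, gives $\|P\|_{L^2(E)}\ge C^{-k}$. Put $P_j=0$ for $j>2k$. Let $y$ be the even polynomial of degree at most $4k$ with
$$\int_{-1}^1y(t)\,t^j\,dt=j!\,\kappa^{-j}P_j\qquad(0\le j\le4k).$$
Expanding in Legendre polynomials gives $\|y\|\le C^k(2k)!$. Taylor's formula then gives
$$\|\mathcal By-P\|_\infty\le C^k\|y\|/(4k)!\le C^k/(2k)!.$$
For large $k$, we conclude that
$$\langle y,S_{\hat\lambda}y\rangle\ge C^{-k}\big((2k)!\big)^{-2}\|y\|^2$$
on a space of dimension $k+1$. Take $k=\lfloor(1-\eta)n\rfloor$ with $\eta>0$ fixed. The factor on the right is $\sigma^{2(1-\eta)+o(1)}$, which is much larger than $\hat\lambda$. Hence $N_{\hat\lambda}\ge(1-\eta-o(1))n$. Equation (1.4) now gives the limit of $\hat\lambda$.

Part (iii). By the equality in (2.3), the left side of (5.3) is $J(x_\lambda)+\langle w,e_\lambda\rangle$. Since $\|e_{\hat\lambda}\|\le C\sigma n^{3/2}$, Part (ii) gives the upper bound.

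For the lower bound, let $\sigma=s_k/\sqrt k$. Then $n=k$ for large $k$, and $\hat\lambda\asymp s_k^2$ whp. Put
$$u=\log(x_{\hat\lambda}/x^\dagger),\qquad D=D(x^\dagger\|x_{\hat\lambda})=\int x^\dagger(e^u-1-u).$$
Splitting into the sets $\{|u|\le1\}$ and $\{|u|>1\}$ gives
$$\Big|\int\tilde v_ku\Big|+\Big|\int v_k(x_{\hat\lambda}-x^\dagger)\Big|\le C\big(\sqrt D+\sqrt k\,D\big).$$
Insert this into $\sigma\xi_k=r_k+e_k$, using (5.6) and $\int\tilde v_ku^\dagger=s_k\langle w,y_k\rangle$. The result is
$$|\xi_k|\le C\big(\sqrt{kD}+kD\big)+o(1).$$
Since $\xi_k$ is standard normal, the claim follows. ∎

Parts (ii) and (iii) concern the classic rule only. For maximal evidence and Bryan's method with this kernel, we prove the lower bound but not consistency.

## 6. A consistent parameter rule

This section applies to every operator allowed in Section 1. Equation (1.4) weighs the noise against the distance from $x_\lambda$ to $q$, which does not tend to zero. The rule below weighs it against distances between points of the path. Besides the data, it uses $\sigma$, $A$, $q$, and a bound $\tau\ge\|x^\dagger\|_1$.

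Let $\lambda_j=2^{-j}$ for $j\ge0$, and define
$$\Gamma(\lambda)=\sup\big\{\langle\xi,Af\rangle:\|Af\|^2+\lambda\|f\|_1^2\le1\big\},\qquad V_j=\frac{\sigma}{\sqrt{\lambda_j}}\Big(\mathbb E\Gamma(\lambda_j)+2\sqrt{\log\sigma^{-1}}\Big).$$
The numbers $V_j$ depend only on $A$ and $\sigma$, and $V_j\le V_{j+1}\le2V_j$. Let $j_{\max}$ be the last index with $V_j\le\frac14$, and put $C_\tau=4\tau+2$. Select the smallest $\hat\jmath\le j_{\max}$ such that
$$\|x_{\lambda_{\hat\jmath}}-x_{\lambda_i}\|_1\le2C_\tau V_i\qquad\text{for all }\hat\jmath\le i\le j_{\max}.\tag{6.1}$$
The bias is measured by the nondecreasing function $\Theta\ge0$ defined by
$$\Theta(\lambda)^2=\sup_{x\ge0}\Big\{\int u^\dagger(x^\dagger-x)-\tfrac12J(x)-\tfrac1{2\lambda}\|A(x-x^\dagger)\|^2\Big\}.$$

**Theorem 6.1 (Consistency and rates).** *Let $\rho_\sigma=\min_j\max\{\Theta(\lambda_j),V_j\}$. Then $\rho_\sigma\to0$, and whp*
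$$\|x_{\lambda_{\hat\jmath}}-x^\dagger\|_1\le6C_\tau\rho_\sigma.$$
*Moreover, the following rates hold.*

(i) *Let $A=(I-\Delta)^{-s/2}$ on the torus, with $s>d/2$. If $u^\dagger\in C^\vartheta$ with $0<\vartheta<s$, then $\rho_\sigma\le C\sigma^{2\vartheta/(2\vartheta+2s+d)}$.*

(ii) *Let $A$ have the kernel (5.1). If $u^\dagger=A^*w$ for some $w\in\mathbb H$, then $\rho_\sigma\le C\sigma^{1/2}(\log\sigma^{-1})^{1/4}$.*

*Proof.* The divergence $J$ grows superlinearly in the mass. So the points at which the expression defining $\Theta(\lambda)^2$ is nonnegative have bounded entropy and satisfy $\|A(x-x^\dagger)\|^2\le C\lambda$. Lemma 2.2 gives $\Theta(\lambda)\to0$ as $\lambda\downarrow0$. Since $V_j\to0$ for each fixed $j$, we get $\rho_\sigma\to0$.

We have $j_{\max}=O(\log\sigma^{-1})$. By Gaussian concentration and a union bound, whp $\sigma\Gamma(\lambda_j)/\sqrt{\lambda_j}\le V_j$ for all $j\le j_{\max}$. Fix such a $j$, and put
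$$m=\|x_{\lambda_j}-x^\dagger\|_1,\qquad E=\|e_{\lambda_j}\|/\sqrt{\lambda_j}.$$
The logarithmic mean is at most the arithmetic mean, so Cauchy–Schwarz gives $\frac12J(x_{\lambda_j})\ge m^2/(2\tau+m)$. Identity (2.1) and the definition of $\Theta$ therefore yield
$$\frac{m^2}{2\tau+m}+\frac{E^2}2\le\Theta(\lambda_j)^2+V_j(E+m).$$
If $\Theta(\lambda_j)\le V_j\le\frac14$, this implies $m^2\le(2\tau+m)(\frac32V_j^2+V_jm)$, and hence $m\le C_\tau V_j$.

Let $j_*$ be the first index with $\Theta(\lambda_j)\le V_j$. For $j<j_*$, we have $\Theta(\lambda_j)>V_{j_*-1}\ge V_{j_*}/2$. Thus $V_{j_*}\le2\rho_\sigma$, and $j_*\le j_{\max}$ for small $\sigma$. The bound $m\le C_\tau V_j$ holds for all $j_*\le j\le j_{\max}$, so $j_*$ passes the test (6.1). Consequently $\hat\jmath\le j_*$, and
$$\|x_{\lambda_{\hat\jmath}}-x^\dagger\|_1\le2C_\tau V_{j_*}+C_\tau V_{j_*}\le6C_\tau\rho_\sigma.$$

For the rates, suppose that $\delta=\|u^\dagger-A^*w\|_\infty\le\frac12$. Since $\delta m-m^2/(2\tau+m)\le4\tau\delta^2$ for all $m\ge0$,
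$$\Theta(\lambda)^2\le4\tau\delta^2+\tfrac12\lambda\|w\|^2.$$

Part (i). A smooth Fourier truncation of $u^\dagger$ at frequency $M$ gives $\delta\le CM^{-\vartheta}$ and $\|w\|\le CM^{s-\vartheta}$. With $M=\lambda^{-1/(2s)}$, we get $\Theta(\lambda)\le C\lambda^{\vartheta/(2s)}$ for small $\lambda$. By (3.3), $\mathbb E\Gamma(\lambda)\le C\lambda^{-d/(4s)}$. Choose $\lambda_j\asymp\sigma^{4s/(2\vartheta+2s+d)}$.

Part (ii). Here $\Theta(\lambda)\le C\sqrt\lambda$. By Lemma 5.1, for every $l$,
$$\Gamma(\lambda)\le\Big(\sum_{k\le l}\xi_k^2\Big)^{1/2}+C\lambda^{-1/2}\sum_{k>l}|\xi_k|\,s_k\sqrt k.$$
Taking $l=\lceil\log\lambda^{-1}\rceil$ gives $\mathbb E\Gamma(\lambda)\le C\sqrt{\log\lambda^{-1}}$ for small $\lambda$. Choose $\lambda_j\asymp\sigma\sqrt{\log\sigma^{-1}}$. ∎

For a spectrum as in Part (ii), rule (6.1) reaches $L^1$ accuracy $\varepsilon$ with $\sigma^{-1}=\varepsilon^{-2-o(1)}$. By Theorem 5.3(i), each of the three evidence rules needs $\sigma^{-1}\ge\exp(\varepsilon^{-1/7})$ on the same spectrum as $\varepsilon\downarrow0$.
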